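# Optimal Bounded-Asynchronous Parameter Servers under Value-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server gains throughput by not waiting for its slowest workers. Known optimality results for such systems assume that delays are unrelated to the updates being delayed. This assumption fails in any system that blocks or prioritizes updates by magnitude.

We determine the cost of smooth stochastic optimization, convex and non-convex, when $f$ stragglers may be chosen after their updates are seen. If only the variance of the gradients is bounded, every protocol needs $\Omega(f)$ times the serial work, and $2f+1$ independent serial runs are optimal up to a constant. If the noise is bounded in value, linear speedup is possible. It then costs about $f^2$ blocking synchronizations per optimization step, against $O(f)$ under independent delays. We give the full trade-off between work and synchronization up to logarithmic factors. The lower bounds hold for all randomized protocols, and the upper bound rests on a value bound for unsynchronized updates.

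## 1 Introduction

A consistency model tells the workers of a parameter server when they must wait. Wei et al. [1] sought a model that keeps the learning algorithm provably correct and the machines busy. They proposed to bound unsynchronized updates by their age, following the Stale Synchronous Parallel model [2], or by their magnitude, which they called Value-bounded Asynchronous Parallel (VAP). Their regret bound grows with the number of workers and does not say how much waiting is necessary. A later paper argued that clock bounds make value bounds dispensable [3].

Much is now known when delays are independent of the gradients. A server may simply ignore its slowest workers [4], and optimal or nearly optimal methods are available for many models of computation and communication [5, 6, 7]. Independence is an explicit assumption in [6], in the variance analysis of [3], and in the fault-tolerant algorithms of [8]. It does not hold in the system of [1], which blocks a worker according to its updates and orders messages by their magnitude. Nor does it hold when unusual examples take longer to process. In both cases the gradients that arrive are a biased sample of those computed.

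Less is known without independence. Alistarh, De Sa and Konstantinov [9] bound the slowdown of plain stochastic gradient descent (SGD) against an adaptive scheduler in terms of the maximum delay. Byzantine SGD [10] tolerates a fixed set of lying workers, whereas stragglers are honest and can change in every round. In distributed computing, an adaptive scheduler forces quadratic work for a shared coin and for consensus [11, 12]. To our knowledge, the minimax cost of optimization against such a scheduler has not been determined.

We determine it. Let $\kappa$ be the number of steps needed with exact gradients, and let $s$ and $\ell$ be the standard deviation and the largest size of the noise, suitably normalized. If workers block at most $M\ge 2f+1$ times in total, the optimal number of stochastic gradients is, up to logarithmic factors,

$$
\mathcal C=\kappa s^2\Big(1+\min\Big\{f,\frac{f^2\kappa}{M}\Big\}\Big)+f\kappa\big(1+\min\{\ell,s^2\}\big). \tag{1}
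$$

The serial cost is $\kappa(1+s^2)$. The formula has three consequences.

**Clock bounds alone do not give linear speedup.** With only a variance bound, $P$ workers are at most $O(P/f)$ times faster than one, even if they synchronize after every gradient.

**Value bounds do.** One accelerated protocol has a guarantee that depends on the size of the unsynchronized updates and not on their age.

**Each step costs about $f^2$ synchronizations.** This is the price of linear speedup for every protocol. About $\sqrt P$ stragglers can be ignored for free, while a constant fraction of stragglers multiplies the number of rounds by about $P$.

Our upper bound combines linear coupling [13] with error feedback [14], whose accelerated form appears in [15]. Our hard functions adapt those of Nemirovski [16] and Carmon et al. [17], and our first hard oracle is that of [18, 7]. Censoring data down to the overlap of several hypotheses is a device from robust statistics [19]. The new ingredient is a chain of sign locks, which lets the scheduler reuse its $f$ stragglers at every step of the optimization.

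## 2 Consistency Models

### 2.1 Tasks and Stragglers

A server drives $P$ workers in rounds. In each round it gives *tasks* to idle workers of its choice. A task is any program that makes adaptive calls to a stochastic gradient oracle and then blocks, offering its transcript as a *report*. The worker is idle again once the report is delivered.

At the end of each round a *scheduler* delivers all pending reports, old or new, except for at most $f$, where $1\le f<P$. The scheduler knows the objective and all transcripts so far, but no future randomness. It may hold a report for any number of rounds, or forever. After the last round the server outputs a point.

A protocol has *budget* $(N,M)$ if it makes at most $N$ oracle calls and issues at most $M$ tasks, whatever the answers and deliveries. Thus $N$ counts work and $M$ counts the times a worker blocks. Randomization, memory and message size are unrestricted.

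### 2.2 Objectives and Noise

The objective $F:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient. A call at $x$ uses fresh randomness and returns $g$ with

$$
\mathbb E g=\nabla F(x),\qquad \mathbb E\|g-\nabla F(x)\|^2\le\sigma^2,\qquad \|g-\nabla F(x)\|\le L,
$$

where $0<\sigma\le L\le\infty$. We treat two classes.

| Class | Assumption | Loss of $x$ | $\kappa$ | $\gamma$ |
|---|---|---|---|---|
| Convex | a minimizer $x^*$ has norm at most $R$ | $F(x)-F(x^*)$ | $\sqrt{\beta R^2/\varepsilon}$ | $\sqrt{\beta\varepsilon/\kappa}$ |
| Non-convex | $F(0)-\inf F\le D$ | $\Vert\nabla F(x)\Vert^2$ | $\beta D/\varepsilon$ | $\sqrt\varepsilon$ |

We assume $\kappa\ge1$ and put $s=\sigma/\gamma$ and $\ell=L/\gamma$. Then $\kappa s^2$ is the usual serial sample complexity, $\sigma^2R^2/\varepsilon^2$ or $\sigma^2\beta D/\varepsilon^2$. A protocol is *$\varepsilon$-accurate* if its expected loss is at most $\varepsilon$ for every dimension, objective, oracle and scheduler.

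### 2.3 A Value-bounded Protocol

The protocol has $k$ phases and parameters $n>f$ and $b\ge1$. Put $B=nb$. In phase $j$ the server issues $n$ tasks, over several rounds if needed. Each task returns the sum of $b$ stochastic gradients at the same point $x_j$.

At the end of phase $j$, for every $i\le j$, let $\hat g_i^{(j)}$ be the average of the phase-$i$ gradients delivered so far. It exists because $n>f$.

In the convex case, set $a_j=j/(4\beta)$, $A_j=a_1+\dots+a_j$ and $y_0=z_0=0$. The server computes

$$
x_j=\frac{A_{j-1}y_{j-1}+a_jz_{j-1}}{A_j},\qquad y_j=x_j-\frac{\hat g_j^{(j)}}{\beta},\qquad z_j=-\sum_{i\le j}a_i\hat g_i^{(j)},
$$

and outputs $y_k$. In the non-convex case it sets $x_1=0$ and $x_{j+1}=y_j$, and outputs a uniformly random one of $x_1,\dots,x_k$.

The *value bound* $V$ of a run is the largest norm, over all tasks, of the task's sum minus $b\nabla F(x_j)$. It plays the part of the VAP threshold.

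## 3 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants. Write $\nabla_j=\nabla F(x_j)$. Let $\bar g_j$ be the average of all $B$ gradients of phase $j$, delivered or not. We compare $z_j$ with the reference sequence $\bar z_j=-\sum_{i\le j}a_i\bar g_i$.

**Lemma 1.** For every scheduler, $\|\hat g_j^{(j)}-\bar g_j\|\le 2fV/B$ and $\|z_j-\bar z_j\|\le 2a_kfV/B$.

**Proof.** Suppose $h_i$ reports of phase $i$ are pending. Then $\hat g_i^{(j)}-\bar g_i$ is $h_i/n$ times the difference between the average delivered gradient and the average pending gradient of that phase. Both averages lie within $V/b$ of $\nabla_i$. Hence $\|\hat g_i^{(j)}-\bar g_i\|\le 2h_iV/B$, and $\sum_i h_i\le f$. $\square$

**Theorem 1 (SGD under a value bound).** Let $f\ge0$ and
$$\nu=\frac{\sigma^2}{B}+\frac{4f^2\,\mathbb E V^2}{B^2}.$$
For every scheduler, the expected loss is at most $4\beta R^2/k^2+5k\nu/(4\beta)$ in the convex case, and at most $2\beta D/k+2\nu$ in the non-convex case. In particular, the expected loss is at most $\varepsilon$ if $k=\lceil3\kappa\rceil$ and $\nu\le\gamma^2/10$.

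**Theorem 2 (Upper bound).** For every $M\ge2f+1$ there is an $\varepsilon$-accurate protocol with budget $(N,M)$ and
$$N\le C\min\{f\kappa(1+s^2),\ \mathcal C\log(2\mathcal C)\}.$$

**Theorem 3 (Lower bound).** In either class, and for any number of workers, every $\varepsilon$-accurate protocol with budget $(N,M)$ satisfies the following.

(a) If $\kappa\ge C$, then $N\ge c\,f\kappa\,(1+\min\{\ell,s^2\})$.

(b) If $\kappa\ge C\log(2N)$, then, even when $L=\sigma$,
$$N\log^6(2N)\ge c\,\kappa s^2\Big(1+\min\Big\{f,\frac{f^2\kappa}{M}\Big\}\Big).$$

### 3.1 Proof of Theorem 1

Smoothness gives

$$
F(y_j)\le F(x_j)-\frac{\|\nabla_j\|^2}{2\beta}+\frac{\|\hat g_j^{(j)}-\nabla_j\|^2}{2\beta}. \tag{2}
$$

Given everything before phase $j$, the vector $\bar g_j$ has mean $\nabla_j$ and variance at most $\sigma^2/B$, because it includes the withheld gradients. By Lemma 1, $\mathbb E\|\hat g_j^{(j)}-\nabla_j\|^2\le2\nu$. Summing (2) proves the non-convex bound.

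In the convex case, let $F^*=F(x^*)$ and
$$\Pi_j=A_j(F(y_j)-F^*)+\tfrac12\|\bar z_j-x^*\|^2 .$$
Convexity and the definition of $x_j$ give
$$A_jF(x_j)-A_{j-1}F(y_{j-1})-a_jF^*\le a_j\langle\nabla_j,z_{j-1}-x^*\rangle .$$
Expanding the square gives
$$\tfrac12\mathbb E\|\bar z_j-x^*\|^2\le\mathbb E\Big[\tfrac12\|\bar z_{j-1}-x^*\|^2-a_j\langle\nabla_j,\bar z_{j-1}-x^*\rangle+\tfrac{a_j^2}{2}\|\nabla_j\|^2\Big]+\frac{a_j^2\sigma^2}{2B}.$$
Add these two inequalities to $A_j$ times (2), and use
$$a_j\langle\nabla_j,z_{j-1}-\bar z_{j-1}\rangle\le\tfrac12a_j^2\|\nabla_j\|^2+\tfrac12\|z_{j-1}-\bar z_{j-1}\|^2.$$
The terms in $\|\nabla_j\|^2$ have total coefficient $a_j^2-A_j/(2\beta)\le0$. Lemma 1 then yields
$$\mathbb E\Pi_j-\mathbb E\Pi_{j-1}\le\frac{a_k^2}{2}\nu+\frac{A_k}{\beta}\nu\le\frac{5A_k}{4\beta}\nu .$$
Sum over $j$, using $\Pi_0\le R^2/2$ and $A_k\ge k^2/(8\beta)$. The last claim follows from $3\kappa\le k\le4\kappa$. $\square$

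### 3.2 Proof of Theorem 2

*Independent runs.* By Theorem 1 with $f=0$ and $n=1$, one task can reach expected loss $\varepsilon/2$ using $C\kappa(1+s^2)$ calls. Issue $2f+1$ such tasks and output a uniformly random delivered answer. At least $f+1$ answers are delivered and losses are nonnegative. The expected loss is therefore at most $\frac{2f+1}{f+1}\cdot\frac\varepsilon2\le\varepsilon$.

This proves the first bound. It also proves the second when $\ell\ge s^2$ or $M<8f\kappa$, because then $\mathcal C\ge f\kappa(1+s^2)/8$.

*The remaining case.* Use the protocol of Section 2.3 with $k=\lceil3\kappa\rceil$ and
$$n=\min\{\lfloor M/k\rfloor,\ 2f+\lceil fs\rceil\}\ge2f.$$
Bernstein's inequality in Hilbert space [20] states that a sum of $b$ independent centered vectors, each of norm at most $L$ and variance at most $\sigma^2$, has norm at least $t$ with probability at most $2\exp(-t^2/(2b\sigma^2+2Lt/3))$. A union bound over the $kn$ tasks, followed by integration, gives
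$$\mathbb EV^2\le C(b\sigma^2\Lambda+L^2\Lambda^2),\qquad \Lambda=\ln(2kn).$$
Hence $\nu\le\gamma^2/10$ as soon as

$$
B\ge C\Lambda\Big(s^2+\frac{f^2s^2}{n}+f\ell\Big). \tag{3}
$$

Take the least $b$ that satisfies (3). Then $N=kB$ is at most $k$ times the sum of $n$ and the right side of (3). Since $s\le\ell$, we have
$$\frac{f^2s^2}{n}\le\frac{8f^2\kappa s^2}{M}+f\ell,\qquad n\le3f+f\ell.$$
So $kn\le C\mathcal C$ and $N\le C\mathcal C\log(2\mathcal C)$. $\square$

### 3.3 Proof of Theorem 3

We build functions that must be unlocked one block at a time. We then describe a scheduler that charges $f+1$ withheld reports for each block, and finally supply two oracles.

An *instance* consists of orthonormal vectors $e_{ji}\in\mathbb R^d$ and signs $\theta_{ji}\in\{\pm1\}$, for $j\le k$ and $i\le m$. *Block $j$* consists of the *frame* $(e_{ji})_i$ and the signs $\theta_j=(\theta_{ji})_i$. Given a map $\phi:\mathbb R^d\to\mathbb R^d$, we say that

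- $x$ *touches* block $j$ if $|\langle e_{ji},\phi(x)\rangle|>1$ for some $i$;
- $x$ *passes* block $j$ if $\theta_{ji}\langle e_{ji},\phi(x)\rangle<-1$ for all $i$.

Passing a block requires getting all $m$ of its signs right.

**Lemma 2.** Let $m\ge1$ and $\kappa\ge Cm$. In either class there are an integer $k\ge c\kappa/m$, a number $\gamma_0\le C\sqrt m\,\gamma$, and a map $\phi$ bounded uniformly in $d$, with the following property. Every instance defines functions $F_1,\dots,F_k$, where $F_j$ depends only on blocks $1,\dots,j$ and $F=F_k$ belongs to the class, such that:

1. If $x$ does not pass block $j$ and touches no later block, then $\nabla F(x)=\nabla F_j(x)$.
2. If $x$ fails to pass some block, its loss exceeds $2\varepsilon$.
3. For every $x$ and $j$,
$$\nabla F_j(x)=G_j(x)+\mathbb E\sum_{i=0}^mc_iu_i .$$
Here $G_j$ depends only on the blocks before $j$. The random scalars $c_i$ and vectors $u_i$ take finitely many values, depend only on blocks $1,\dots,j$, and satisfy $\sum_i|c_i|\le\gamma_0$ and $\|u_i\|\le1$. The law of $(u_0,\dots,u_m)$ does not depend on $\theta_j$.

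**Proof.** For a vector $h$, let $S(h)=\mathbb E\max_\alpha(h_\alpha+\xi_\alpha)$, with the $\xi_\alpha$ independent and uniform on $[0,1]$. Then $S$ is convex and nondecreasing, and $\max h\le S(h)\le\max h+1$. Its gradient $w(h)$ is the law of the winning index, which is supported where $h_\alpha\ge\max h-1$.

Conditioning on the other $\xi$'s shows that $w_\alpha$ is Lipschitz, has slope at most 1 in $h_\alpha$, and is nonincreasing in the other coordinates. The Hessian of $S$ thus has diagonal entries at most 1, nonpositive off-diagonal entries and zero row sums. So $w$ is 2-Lipschitz.

We first construct the functions at unit scale. We then replace $F_j(x)$ by $\lambda aF_j(x/a)$ and $\phi(x)$ by $\phi(x/a)$, which multiplies gradients by $\lambda$ and smoothness by $\lambda/a$.

*Convex class.* Put $\rho=8k\sqrt{km}$ and
$$h_0(x)=2\sqrt{1+\|x\|^2}-4\rho,\qquad h_{ji}(x)=\theta_{ji}\langle e_{ji},x\rangle-4j .$$
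Let $F_j$ be $S$ applied to $h_0$ and the pieces $h_{j'i}$ with $j'\le j$. Let $\phi(x)=x$ if $\|x\|\le4\rho$, and $\phi(x)=0$ otherwise.

The function $F$ is convex. The Jacobian of $h$ has squared norm at most 5 and $\nabla h_0$ is 2-Lipschitz, so $\nabla F$ is 12-Lipschitz. The point $-8k\sum\theta_{ji}e_{ji}$ has norm $\rho$ and value at most $-8k$. Also $F\ge h_0>0$ when $\|x\|\ge2\rho$. Hence $F$ has a minimizer of norm at most $2\rho$.

If $\|x\|>4\rho$, then $h_0$ always wins, which gives property 1, and the loss is at least $8k$. Suppose instead that $\|x\|\le4\rho$ and $x$ does not pass block $j$. Then some $h_{ji}(x)\ge-4j-1$, so the loss is at least $3k$. A piece of an untouched later block is at most $-4j-2$ after adding its $\xi$, so it never wins. This gives property 1.

For property 3, take $G_j=0$ and $u_i=e_{ji}$ for $i\ge1$. Let $u_0$ be half the gradient of the piece that wins among $h_0$ and the blocks before $j$. The gradient of the overall winner is $2u_0$ or $\pm u_i$ for some $i\ge1$, so $\sum|c_i|\le2$.

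Now take $k=\lfloor\kappa/(46\sqrt m)\rfloor$, $a=R/(2\rho)$ and $\lambda=\beta a/12$. The loss bound becomes $3k\lambda a=\beta R^2/(1024k^2m)>2\varepsilon$, and $\gamma_0=2\lambda\le Cm^{1/4}\gamma$.

*Non-convex class.* Fix smooth functions $\psi,\omega,\chi$ with bounded first and second derivatives, as follows.

- $\psi$ is nonincreasing, equals 1 on $(-\infty,-2]$, and vanishes on $[-1,\infty)$.
- $\omega$ is nondecreasing with values in $[-7,0]$, and $\omega'=1$ on $[-2,3]$.
- $\chi$ is nondecreasing, vanishes on $(-\infty,2]$, and has $\chi'=1$ on $[3,\infty)$.

Put $r_j(y)=S\big((\theta_{ji}\langle e_{ji},y\rangle)_{i\le m}\big)$ and
$$T_j=\sum_{t\le j}\big[\psi(r_{t-1})\,\omega(r_t)+\chi(r_t)\big],$$
where $\psi(r_0)$ means 1. The blocks are orthogonal and each term involves two consecutive blocks. Therefore $\nabla T_k$ is $C$-Lipschitz and $\|\nabla T_k\|\le C_1\sqrt k$ for a universal $C_1$.

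Let $K=2+2C_1\sqrt k$ and $\rho=8mK$. Let $\phi$ be a smooth radial map that is the identity on the ball of radius $\rho$, with $\|\phi\|\le2\rho$, with Jacobian $D\phi$ of norm at most 1, and with $D\phi$ being $C/\rho$-Lipschitz. Define
$$F_j(x)=T_j(\phi(x))+K\sqrt{\rho^2+\|x\|^2}.$$
Then $\nabla F$ is $C_2$-Lipschitz for a universal $C_2$, and $F(0)-\inf F\le7k$.

Under the hypothesis of property 1, at the point $\phi(x)$ we have $r_t\ge-1$ for $t\ge j$ and $r_t\le2$ for $t>j$. The terms with $t>j$ then have zero gradient, as required.

For property 3, take $G_j=\nabla F_{j-1}$, where $T_0=0$. Take $u_i=D\phi^{\top}e_{ji}$ for $i\ge1$, and $u_0=D\phi^\top\nabla r_{j-1}$, or $u_0=0$ if $j=1$. Differentiating the last term of $T_j$ gives $\sum|c_i|\le C$.

For property 2, if $\|x\|\ge\rho$ then $\|\nabla F(x)\|\ge K/\sqrt2-C_1\sqrt k\ge1$. Otherwise, let $j$ be the first index with $r_j(x)>-2$. It exists because some block is not passed. All terms of $\partial T_k/\partial r_j$ are nonnegative, so this derivative is at least $\omega'(r_j)+\chi'(r_j)\ge1$.

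The vector $v=\nabla r_j(x)=\sum_iw_i\theta_{ji}e_{ji}$ satisfies $\|v\|^2\ge1/m$ and $\langle v,x\rangle\ge r_j-2>-4$. Hence
$$\langle\nabla F(x),v\rangle\ge\|v\|^2-\frac{4K}{\rho}\ge\frac{\|v\|^2}{2},\qquad\text{so}\qquad\|\nabla F(x)\|^2\ge\frac1{4m}.$$
Finally take $\lambda=3\sqrt{m\varepsilon}$, $a=C_2\lambda/\beta$ and $k=\lfloor\kappa/(63C_2m)\rfloor$. $\square$

**The scheduler.** Draw the frames uniformly at random and the signs independently and uniformly. We may fix the protocol's coins, since our scheduler will not use them. In this construction we also allow $f=0$.

The scheduler cuts each task into consecutive *pieces* of $b$ calls, the last of which may be shorter. It examines pieces one at a time, and either *clears* or *holds* each one. It examines a piece only after the earlier pieces of the same task have been cleared, and always takes the earliest-issued task that has such a piece.

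The scheduler keeps a *level*, initially 1. Whenever $f+1$ pieces are held, it clears them all and raises the level by one. When nothing is left to examine, it ends the round and delivers every task whose pieces are all cleared. Each undelivered task contains a held piece, so at most $f$ remain and the scheduler is legal. If the level exceeds $k$, it delivers everything from then on.

Each application below specifies a true oracle, a *level-$j$ oracle* for every $j\le k$, and a set of points that are *premature* at level $j$. This set includes all points that pass block $j$. Outside it, the level-$j$ oracle and the true oracle agree.

In the *ideal run*, each piece is answered when it is examined, by the oracle of the current level. The ideal run stops if the level exceeds $k$, and its output counts as a last query. Let $H$ be the number of pieces ever held in it.

**Lemma 3.** Suppose the ideal run makes a premature query with probability at most $1/4$. If the protocol is $\varepsilon$-accurate, then $\mathbb EH>(f+1)k/4$.

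**Proof.** The answers in the real run can also be drawn when each piece is examined. The two runs can therefore be coupled to agree until the first premature query.

If $\mathbb EH\le(f+1)k/4$, Markov's inequality shows that the level exceeds $k$ with probability at most $1/4$. So with probability at least $1/2$, the real output is not premature at some level $j\le k$. It then fails to pass block $j$, and its loss exceeds $2\varepsilon$ by Lemma 2. Some fixed instance therefore has expected loss above $\varepsilon$. $\square$

We need one more estimate. Suppose a query $x$ is determined by the first $j$ frames, the signs and independent coins. By rotational symmetry, every later frame vector $e$ satisfies
$$\mathbb E\langle e,\phi(x)\rangle^2\le\frac{\sup\|\phi\|^2}{d-km}.$$
Apply Markov's inequality and take a union bound over queries, levels and frame vectors. For $d$ polynomially large in $N$ and $\kappa$, we obtain:

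$(*)$ The probability that any such query touches a later block is at most $1/8$.

**Back to Theorem 3(a).** Take $m=1$ and $b=1$. Let $J(x)$ be the least $j$ such that $x$ touches none of the blocks $j,\dots,k$, and put $J(x)=k$ if there is none. Property 1 gives $\nabla F(x)=\nabla F_{J(x)}(x)$. The true oracle returns
$$G_J(x)+\frac{\zeta}{p}\big(\nabla F_J(x)-G_J(x)\big),\qquad \zeta\sim\text{Bernoulli}(p),$$
where $J=J(x)$ and
$$p=\min\Big\{1,\ \max\Big\{\frac{\gamma_0}{L},\frac{\gamma_0^2}{\sigma^2}\Big\}\Big\}.$$
This oracle is unbiased, and it is exact if $p=1$. Otherwise its noise has norm at most $\gamma_0/p\le L$ and variance at most $\gamma_0^2/p\le\sigma^2$.

The level-$j$ oracle is the same, except that it computes $J$ as if blocks $j,\dots,k$ were untouched. A point is premature at level $j$ if it touches one of those blocks. The scheduler holds a piece exactly when $\zeta=1$. It reads $\zeta$ from the answer, or tosses it itself when the two possible answers coincide.

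An answer at level $j$ depends only on blocks up to $j$, and if $\zeta=0$ it depends only on the blocks before $j$. So every query at level $j$ is determined by the blocks before $j$ and independent coins. By $(*)$, Lemma 3 applies. Since $\mathbb EH\le pN$, we get
$$N>\frac{(f+1)k}{4p}\ge c\,f\kappa\,(1+\min\{\ell,s^2\}).\qquad\square$$

**Back to Theorem 3(b).** Take
$$m=\lceil3\log_2(N+1)\rceil+8,\qquad\eta=\frac{2(m+1)\gamma_0}{\sigma},$$
so that $\eta^{-2}\ge cs^2/m^3$. If $\eta>1/2$, then $s^2\le Cm^3$ and the claim follows from (a). So assume $\eta\le1/2$, and use pieces of length $b=\lfloor\eta^{-2}\rfloor$.

*The oracle.* Let $J(x)$ be the least $j<k$ such that $x$ does not pass block $j$ and touches no later block, and put $J(x)=k$ if there is none. Again $\nabla F(x)=\nabla F_{J(x)}(x)$.

The true oracle draws $(c_i,u_i)_i$ from property 3 for $F_J$. It then draws a uniform index $I\in\{0,\dots,m\}$ and a sign $\zeta$ with conditional mean $\eta c_I/\gamma_0$. It returns
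$$G_J(x)+\frac{(m+1)\gamma_0}{\eta}\,\zeta\,u_I .$$
This is unbiased, and its noise has norm at most $2(m+1)\gamma_0/\eta=\sigma$.

The level-$j$ oracle is defined in the same way with $k$ replaced by $j$. A point is premature at level $j$ if it passes block $j$ or touches a later block.

The level-$j$ oracle computes $J$ without using $\theta_j$. Let $Q_\vartheta$ be its answer law at a given query when $\theta_j=\vartheta$. There is a law $Q$, not depending on $\vartheta$, such that

$$
(1-\eta)Q\le Q_\vartheta\le(1+\eta)Q\qquad\text{for all }\vartheta\in\{\pm1\}^m. \tag{4}
$$

Indeed, if $J<j$ then $Q_\vartheta$ does not depend on $\vartheta$. If $J=j$, take for $Q$ the answer law with a fair sign $\zeta$.

*The holding rule.* For a piece with transcript $\tau$, examined at level $j$, let $p_\vartheta(\tau)$ be the product of the $Q_\vartheta$-probabilities of its answers. The scheduler clears the piece with probability
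$$\frac{\min_\vartheta p_\vartheta(\tau)}{p_{\theta_j}(\tau)}.$$
In the ideal run, the probability of producing $\tau$ and clearing it is then $\min_\vartheta p_\vartheta(\tau)$. The probability of a hold is $1-\sum_\tau\min_\vartheta p_\vartheta(\tau)$. Neither depends on $\theta_j$.

Consequently, at level $j$ the vector $\theta_j$ is uniform given the frames, the earlier signs, the cleared transcripts and the list of held pieces. These data determine the program of the next piece.

*Premature queries are rare.* Everything up to level $j$ is determined by the first $j$ blocks and independent coins. So $(*)$ controls the touching of later blocks.

Now fix the program of a piece at level $j$. Let $E_\vartheta$ be the event that one of its queries would pass block $j$ if $\theta_j=\vartheta$. Let $q$ be the law of its transcript when the answers are drawn from $Q$.

A query passes for at most one $\vartheta$, so $\sum_\vartheta q(E_\vartheta)\le N$. By (4),
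$$\mathbb E_q(p_\vartheta/q)^2\le(1+\eta^2)^b\le e.$$
Two applications of Cauchy–Schwarz give
$$2^{-m}\sum_\vartheta p_\vartheta(E_\vartheta)\le\sqrt{eN2^{-m}}.$$
There are at most $N$ pieces, and the output passes the current block with probability at most $2^{-m}$. The total probability of passing the current block is thus at most $(N+1)\sqrt{eN2^{-m}}\le1/8$. Hence Lemma 3 applies.

*Holds are rare.* Condition on the instance and on all pieces examined so far. For the next piece, let $t\le b$ be its number of calls, and put
$$Z_\vartheta=\ln\frac{p_{\theta_j}(\tau)}{p_\vartheta(\tau)}.$$
By (4), each call adds to $Z_\vartheta$ a term of absolute value at most $3\eta$. The conditional mean of this term is a relative entropy, which is at most the corresponding $\chi^2$-divergence and hence at most $4\eta^2/(1-\eta)\le8\eta^2$.

By Hoeffding's lemma, for every $\mu\ge1$ the process $\exp(\mu Z_\vartheta-13\mu^2\eta^2t)$ is a supermartingale along the calls of the piece. Stop it at the end of the piece, sum over the $2^m$ values of $\vartheta$, and apply Jensen's inequality. This gives
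$$\Pr(\text{hold})=\mathbb E\big[1-e^{-\max_\vartheta Z_\vartheta}\big]\le\mathbb E\max_\vartheta Z_\vartheta\le\frac m\mu+13\mu\eta^2\,\mathbb Et .$$

The number of pieces is at most $M+N/b\le\bar M$, where $\bar M=M+2\eta^2N$. Sum over the pieces and choose $\mu=\sqrt{m\bar M/(\eta^2N)}\ge1$. We obtain
$$\mathbb EH\le14\eta\sqrt{mN\bar M}.$$

*Conclusion.* Lemma 3 now gives $14\eta\sqrt{mN(M+2\eta^2N)}>(f+1)k/4$, and therefore

$$
N\ge\frac{c}{\eta^2}\min\Big\{\frac{(f+1)^2k^2}{mM},\ \frac{(f+1)k}{\sqrt m}\Big\}. \tag{5}
$$

Substituting $k\ge c\kappa/m$ and $\eta^{-2}\ge cs^2/m^3$ yields
$$Nm^6\ge c\,\kappa s^2\min\{f,\ f^2\kappa/M\}.$$

It remains to obtain the term $\kappa s^2$. A single task can simulate the whole protocol under the scheduler that delivers everything. This gives an $\varepsilon$-accurate protocol with $f=0$, $M=1$ and the same $N$. Applying (5) to it gives $Nm^5\ge c\kappa s^2$. Since $m\le C\log(2N)$, the proof is complete. $\square$

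## 4 Parameter Server Design and Implementation

The protocol of Section 2.3 fits the table interface of [1]. Each phase owns one row, which holds a count and a vector sum. A worker finishes a task by incrementing that row and waiting for an acknowledgment. A row can be discarded once its $n$ reports have arrived, so at most $f+1$ rows are open at any time.

The convex analysis relies on two design choices.

- **Late reports are kept.** When one arrives, the server revises the average of its phase and corrects $z$. The bias introduced by the scheduler therefore does not accumulate over phases.
- **Missing reports are imputed.** Dividing by the delivered count replaces each missing report by the average of its phase. Only noise is left unsynchronized, even when the gradient is large.

Workers do not test a threshold. The value bound follows from the task length and the noise bound.

## 5 Evaluation

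We evaluate the results analytically. The baseline is a scheduler whose choices are independent of the gradients. Against it, issuing $2f$ tasks per phase and discarding late reports gives ordinary unbiased minibatches. This achieves $N=O(\kappa(f+s^2))$ with $M=O(f\kappa)$.

**Corollary 1 (Bounded variance).** Let $L=\infty$ and $\kappa\ge C$. For every $M\ge2f+1$, the least possible work is $N=\Theta(f\kappa(1+s^2))$.

This follows from Theorems 2 and 3(a). Some worker makes at least $N/P$ calls, so the speedup over one machine is $O(P/f)$. Thus the independence assumption behind the baseline cannot be dropped. In the convex hard instance, the scheduler merely withholds the nonzero updates, up to $f$ at a time.

**Corollary 2 (Bounded noise).** Let $L=\sigma$, $P\ge2f$ and $s^2\ge\max\{P,f^2\}$.

1. There is an $\varepsilon$-accurate protocol with $O(\kappa(1+f^2/P))$ rounds and $O(\kappa s^2\log(2\kappa s)/P)$ calls per worker.
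2. Suppose an $\varepsilon$-accurate protocol uses $N\le\lambda\kappa s^2$ calls, where $\lambda\log^6(2N)\le cf$ and $\kappa\ge C\log(2N)$. Then it needs at least
$$\frac{c\,\kappa f^2}{\lambda P\log^6(2N)}$$
rounds.

**Proof.** For the first part, let $n$ be the least multiple of $P-f$ that is at least $2f^2$. At least $P-f$ workers are idle at the start of every round, so a phase takes $O(1+f^2/P)$ rounds. Condition (3) holds with $B=O(s^2\log(2\kappa s))$. For the second part, apply Theorem 3(b) and note that a round issues at most $P$ tasks. $\square$

These results have limits. Outside Corollary 1, the upper and lower bounds differ by logarithmic factors, which we have not optimized. The lower bounds use high dimension and require that a withheld sample cannot be replayed by another worker, as with private or streaming data. Finally, all workers sample the same objective, and we count blocking but not bandwidth.
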